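\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,comma,sort&compress,numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\def\mR{\mathbb{R}}

\title{A Short Complexity Proof for the Adaptive High Order Method\\ for Third-Order Critical Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Third-order derivatives allow an optimization method to leave degenerate saddle points. Zhu, Han and Jiang \cite{zhu2020} designed an adaptive high order method (AHOM) for this purpose, and bounded its iteration count by sorting the iterations into classes and counting the classes separately. We give a shorter proof that needs no classification: the bound itself, regarded as a function of the current state of the algorithm, falls by at least one in every iteration. The proof is self-contained and rests on Taylor's formula alone. It also halves the leading term of the bound. One constant in the original statement is misprinted. We correct it and show by an example that the correction is necessary.
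\end{abstract}

\section{Introduction}
This paper concerns the minimization problem
\begin{equation}\label{Prob:main}
f^*:=\inf_{x\in\mR^n}f(x)>-\infty
\end{equation}
for a smooth function $f$ that need not be convex. Cubic regularization \cite{nesterov2006,cartis2011} finds approximate second-order critical points of \eqref{Prob:main}. The adaptive regularized $p$-th order method (ARp) of Birgin et al.\ \cite{birgin2017}, as extended by Cartis, Gould and Toint \cite{cartis2017,cartis2020}, does so with a better iteration bound when $p>2$. Such a point may still be a degenerate saddle. Anandkumar and Ge \cite{anandkumar2016} reached third-order critical points by alternating cubic regularization with a step built from the third derivative, assuming that the Lipschitz constants are known. Zhu, Han and Jiang \cite{zhu2020} removed this assumption. Their main result \cite[Theorem 4.1]{zhu2020} is an explicit bound of order
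\[
\max\Big\{\epsilon_1^{-\frac{p+1}{p}},\ \epsilon_2^{-\frac{p+1}{p-1}},\ \epsilon_3^{-4},\ \epsilon_3^{-\frac{3(p+1)}{p}}\Big\}
\]
on the number of iterations in which their adaptive high order method (AHOM) brings three critical measures below $\epsilon_1$, $\epsilon_2$ and $\epsilon_3$.

The only earlier proof of this theorem that we know is the original one. It follows the usual plan \cite{cartis2011,birgin2017,cartis2017,gratton2024} of counting the successful iterations and then bounding the total in terms of that count. Since AHOM has two adaptive parameters, and skips its third-order step in some iterations, the plan leads to five index sets. One set is counted through the growth of a parameter. Two intersections of sets are counted by separate telescoping sums, each after an analysis of three cases, and a further counting lemma recovers the total. Along the way the proof uses one proposition and four lemmas of \cite{zhu2020}, which draw on five lemmas of \cite{cartis2017}.

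We replace all of this counting by one inequality, $V_{k+1}\le V_k-1$. Here $V_k\ge0$ is the desired bound with the current point and parameters in place of the initial ones. Two facts suffice to verify it: the parameters stay bounded, and an iteration that neither stops nor rejects a step lowers $f$ by a fixed amount. Both are proved below from Taylor's formula. The gap $f(x_0)-f^*$ is used only once, so a factor $2$ in the original bound disappears.

The local estimates behind these two facts are known, and we only give compact derivations of them. Those for the regularized step are due to \cite{birgin2017,cartis2017}. The estimate for the third-order step is due to \cite{anandkumar2016}, and to \cite{zhu2020} in its adaptive form. Controlling all three measures by the decrease in a single iteration is the idea of the analysis in \cite{anandkumar2016}, where no step is ever rejected. Potentials that involve a step-size parameter are familiar from stochastic trust-region methods \cite{blanchet2018}, and the logarithms in ours express, one step at a time, the counting argument of \cite[Theorem 2.1]{cartis2011}. Our contribution is the single potential for AHOM and the short proof that it permits.

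The statement in \cite{zhu2020} needs one correction. (All references are to the arXiv version of August 2020.) The decrease of a third-order step has the denominator $24\beta^4\kappa_k^3$ in the algorithm and in inequality (4.15) of that paper, but is transcribed with the denominator $\beta\kappa_k^3$ in its inequality (4.20). As a result, the last entry of the constant $\omega$ is printed as $\beta\kappa_{\max}^3/\xi_1$ instead of $24\beta^4\kappa_{\max}^3/\xi_1$. We use the latter value, which is the one the original argument yields. With the printed value the theorem is false.

Section~\ref{Sec:pre} fixes the notation and assumptions, and Section~\ref{Sec:alg} recalls the algorithm. The theorem is proved in Section~\ref{Sec:anl}. Section~\ref{Sec:ex}, which the proof does not use, gives the example that justifies the correction.

\section{Preliminaries}\label{Sec:pre}
We collect here the notation, the smoothness assumption and the critical measures.

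\subsection{Notations}
The Euclidean norm is $\|\cdot\|$. A tensor $\mathcal T$ of order $j$ is viewed as a multilinear form, and $\mathcal T(s)^j$ stands for $\mathcal T(s,\dots,s)$. Its Frobenius norm is $\|\mathcal T\|_F$. Its spectral norm $\|\mathcal T\|_{[j]}$ is the maximum of $|\mathcal T(v_1,\dots,v_j)|$ over unit vectors, and is the absolute value when $j=0$. If $S$ is the orthogonal projection onto a subspace $\boldsymbol S$, then $Proj_{\boldsymbol S}\mathcal T$ is the form $\mathcal T(Sv_1,\dots,Sv_j)$. The Taylor polynomial of degree $q$ is
\[
T_q(x,s)=f(x)+\sum_{j=1}^q\frac1{j!}\nabla^jf(x)(s)^j .
\]

\subsection{Lipschitz Continuous Assumption}
Let $p\ge2$. For $q\in\{3,p\}$ we suppose that $f$ is $q$ times differentiable and that
\begin{equation}\label{Lip}
\|\nabla^qf(x)-\nabla^qf(y)\|_{[q]}\le L_q\|x-y\|\qquad\text{for all }x,y\in\mR^n .
\end{equation}
We let $L$ be any number with $L\ge L_p/(p-1)!$. This covers the choice $L=\max_{1\le j\le p}L_j/(j-1)!$ of \cite{zhu2020}. Taylor's formula will be used in the form
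\begin{equation}\label{Taylor}
\|\nabla^jf(x+s)-\nabla_s^jT_q(x,s)\|_{[j]}\le\frac{L_q}{(q+1-j)!}\|s\|^{q+1-j},\qquad 0\le j\le q .
\end{equation}
For $j=q$ this is \eqref{Lip}. The case $j-1$ follows from the case $j$ by integration along the segment from $0$ to $s$, because each difference on the left vanishes at $s=0$.

\subsection{Approximate Critical Points}
For a twice differentiable function $g$, put
\[
\chi_{g,1}(x)=\|\nabla g(x)\|,\qquad \chi_{g,2}(x)=\max\{0,-\lambda_{\min}(\nabla^2g(x))\}.
\]
The triangle inequality, applied to gradients and to Rayleigh quotients, gives
\begin{equation}\label{perturb}
\chi_{g+r,i}(x)\le\chi_{g,i}(x)+\|\nabla^ir(x)\|_{[i]},\qquad i=1,2 .
\end{equation}

\begin{definition}[\cite{anandkumar2016,zhu2020}]\label{def:comp}
Let $\beta,\kappa>0$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\nabla^2f(x)$, with orthonormal eigenvectors $v_1,\dots,v_n$, and let $\boldsymbol S_i=\mathrm{span}\{v_i,\dots,v_n\}$. The \emph{$(\beta,\kappa)$-competitive subspace} $\boldsymbol S^x$ is the largest $\boldsymbol S_i$ for which
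\[
\lambda_i\le\frac{\|Proj_{\boldsymbol S_i}\nabla^3f(x)\|_F^2}{12\kappa\beta^2},
\]
or $\{0\}$ if there is none. The \emph{third-order critical measure} is $\chi_{f,3}(x)=\|Proj_{\boldsymbol S^x}\nabla^3f(x)\|_F$.
\end{definition}

The analysis needs only one consequence of this definition:
\begin{equation}\label{comp}
\nabla^2f(x)(u)^2\le\frac{\chi_{f,3}(x)^2}{12\kappa\beta^2}\qquad\text{for every unit vector }u\in\boldsymbol S^x .
\end{equation}

\section{Adaptive High Order Method (AHOM)}\label{Sec:alg}
We now recall the algorithm of \cite{zhu2020}. Its input consists of a point $x_0$, positive tolerances $\epsilon_1,\epsilon_2,\epsilon_3$, and constants
\begin{gather*}
\theta,\beta,\kappa_0>0,\qquad 0<\sigma_{\min}\le\sigma_0,\qquad 0<\eta_1\le\eta_2<1,\\
0<\gamma_1<1<\gamma_2<\gamma_3,\qquad 0<\xi_1<1<\zeta .
\end{gather*}

\subsection{The Regularized $p$-th Order Step (SARp)}
Every iteration begins with one iteration of ARp on the model
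\[
m_k(s)=T_p(x_k,s)+\frac{\sigma_k}{p+1}\|s\|^{p+1}.
\]

\begin{alg}[SARp]\leavevmode
\begin{enumerate}
\item Choose $s_k$ with $m_k(s_k)\le m_k(0)$, that is,
\begin{equation}\label{model-dec}
f(x_k)-T_p(x_k,s_k)\ge\frac{\sigma_k}{p+1}\|s_k\|^{p+1},
\end{equation}
and with
\begin{equation}\label{model-crit}
\chi_{m_k,i}(s_k)\le\theta\|s_k\|^{p+1-i},\qquad i=1,2 .
\end{equation}
\item Compute
\[
\rho_k=\frac{f(x_k)-f(x_k+s_k)}{f(x_k)-T_p(x_k,s_k)} .
\]
If $\rho_k\ge\eta_1$, \emph{accept} the step and set $z_k=x_k+s_k$. Otherwise \emph{reject} it and set $z_k=x_k$.
\item Choose
\[
\sigma_{k+1}\in
\begin{cases}
[\max\{\sigma_{\min},\gamma_1\sigma_k\},\sigma_k]&\text{if }\rho_k\ge\eta_2,\\
[\sigma_k,\gamma_2\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\
[\gamma_2\sigma_k,\gamma_3\sigma_k]&\text{if }\rho_k<\eta_1.
\end{cases}
\]
\end{enumerate}
\end{alg}

\subsection{The AHOM Algorithm}
In iteration $k$, Definition~\ref{def:comp} is applied with $\kappa=\kappa_k$.

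\begin{alg}[AHOM]
For $k=0,1,2,\dots$ do the following.
\begin{enumerate}
\item Obtain $z_k$ and $\sigma_{k+1}$ from SARp.
\item If $\chi_{f,i}(z_k)\le\epsilon_i$ for $i=1,2,3$, stop and return $x_\epsilon=z_k$.
\item Test whether
\begin{equation}\label{gate}
\chi_{f,3}(z_k)^3\ge24\beta^3\kappa_k^2\,\chi_{f,1}(z_k).
\end{equation}
If not, set $x_{k+1}=z_k$ and $\kappa_{k+1}=\kappa_k$, and skip Step 4.
\item Find a unit vector $u\in\boldsymbol S^{z_k}$ with $\nabla^3f(z_k)(u)^3\ge\chi_{f,3}(z_k)/\beta$, and compute
\[
t_k=\frac{\chi_{f,3}(z_k)}{\beta\kappa_k},\qquad
\triangle_k=\frac{\chi_{f,3}(z_k)^4}{24\beta^4\kappa_k^3}=\frac{\kappa_kt_k^4}{24},\qquad
\Phi_k=\frac{f(z_k)-f(z_k-t_ku)}{\triangle_k}.
\]
If $\Phi_k\ge\xi_1$, \emph{accept} the step and set $x_{k+1}=z_k-t_ku$, $\kappa_{k+1}=\kappa_k$. Otherwise \emph{reject} it and set $x_{k+1}=z_k$, $\kappa_{k+1}=\zeta\kappa_k$.
\end{enumerate}
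\end{alg}

A step of length zero is assigned the ratio $1$, so it is accepted. We allow equality in \eqref{model-dec}, where \cite{zhu2020} requires strict inequality, and this only enlarges the set of runs covered. In \cite{zhu2020} the vector $u$ is supplied by a sampling routine of \cite{anandkumar2016}, for which $\beta$ is taken large enough in terms of $n$. As there, we suppose that $u$ is supplied whenever it is needed. Our analysis holds for every admissible choice of $s_k$, $\sigma_{k+1}$ and $u$.

The update rules give at once
\begin{equation}\label{mono}
f(x_{k+1})\le f(z_k)\le f(x_k),\qquad \kappa_{k+1}\ge\kappa_k,\qquad \sigma_{k+1}\ge\max\{\sigma_{\min},\gamma_1\sigma_k\}.
\end{equation}

\section{Iteration Complexity Analysis of AHOM}\label{Sec:anl}
We use the constants of \cite{zhu2020}, with the last entry of $\omega$ corrected:
\begin{gather*}
\sigma_{\max}=\max\Big\{\sigma_0,\frac{\gamma_3L(p+1)}{p(1-\eta_2)}\Big\},\qquad
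\kappa_{\max}=\max\Big\{\kappa_0,\frac{\zeta L_3}{2-\xi_1}\Big\},\qquad
a=1+\frac{|\log\gamma_1|}{\log\gamma_2},\\
A_1=L+\theta+\sigma_{\max},\qquad A_2=(p-1)L+\theta+p\sigma_{\max},\qquad C=\frac{p+1}{\eta_1\sigma_{\min}},\\
\omega=\max\Big\{CA_1^{\frac{p+1}{p}},\ CA_2^{\frac{p+1}{p-1}},\ C\big(24\beta^3\kappa_{\max}^2A_1\big)^{\frac{p+1}{p}},\ \frac{24\beta^4\kappa_{\max}^3}{\xi_1}\Big\},\\
E=\max\Big\{\epsilon_1^{-\frac{p+1}{p}},\ \epsilon_2^{-\frac{p+1}{p-1}},\ \epsilon_3^{-\frac{3(p+1)}{p}},\ \epsilon_3^{-4}\Big\}.
\end{gather*}
The first lemma will show that the potential is nonnegative.

\begin{lemma}\label{lem:cap}
Throughout the run, $\sigma_k\le\sigma_{\max}$ and $\kappa_k\le\kappa_{\max}$.
\end{lemma}

\begin{proof}
A zero step does not increase its parameter, so consider nonzero steps. By \eqref{Taylor} and \eqref{model-dec},
\[
1-\rho_k=\frac{f(x_k+s_k)-T_p(x_k,s_k)}{f(x_k)-T_p(x_k,s_k)}\le\frac{L_p}{p!\,\sigma_k}\le\frac{L}{\sigma_k}.
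\]
In Step 4 of AHOM, the test \eqref{gate}, property \eqref{comp} and the choice of $u$ read
\[
\|\nabla f(z_k)\|\le\frac{\kappa_kt_k^3}{24},\qquad
\nabla^2f(z_k)(u)^2\le\frac{\kappa_kt_k^2}{12},\qquad
\nabla^3f(z_k)(u)^3\ge\kappa_kt_k .
\]
Hence \eqref{Taylor} with $q=3$ and $j=0$ gives
\begin{equation}\label{Phi}
\Phi_k\ge\frac{\kappa_kt_k^4\big(-\frac1{24}-\frac1{24}+\frac16\big)-\frac1{24}L_3t_k^4}{\frac1{24}\kappa_kt_k^4}=2-\frac{L_3}{\kappa_k}.
\end{equation}
Now $\sigma_k$ grows only when $\rho_k<\eta_2$, which forces $\sigma_k<L/(1-\eta_2)$. Likewise $\kappa_k$ grows only when $\Phi_k<\xi_1$, which forces $\kappa_k<L_3/(2-\xi_1)$. The growth factors are at most $\gamma_3$ and $\zeta$, and induction completes the proof.
\end{proof}

A rejected step increases a parameter. The second lemma says what is gained when nothing is rejected.

\begin{lemma}\label{lem:dec}
If iteration $k$ neither stops nor rejects a step, then $\omega E\,\big(f(x_k)-f(x_{k+1})\big)>1$.
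\end{lemma}

\begin{proof}
Write $D=f(x_k)-f(x_{k+1})$ and $\chi_i=\chi_{f,i}(z_k)$. Since $s_k$ is accepted, $z_k=x_k+s_k$, and \eqref{model-dec} and \eqref{mono} give $\|s_k\|^{p+1}\le CD$.

The function $f(x_k+s)-m_k(s)$ is the Taylor remainder minus $\frac{\sigma_k}{p+1}\|s\|^{p+1}$. The last term has a gradient of norm $\sigma_k\|s\|^p$ and a Hessian of norm $p\sigma_k\|s\|^{p-1}$. Thus \eqref{Taylor}, \eqref{perturb}, \eqref{model-crit} and Lemma~\ref{lem:cap} yield $\chi_i\le A_i\|s_k\|^{p+1-i}$ for $i=1,2$.

For the third measure, either \eqref{gate} fails and $\chi_3^3\le24\beta^3\kappa_{\max}^2A_1\|s_k\|^p$, or the third-order step is accepted and $\xi_1\triangle_k\le D$. By the definition of $\omega$, we have shown that
\[
\max\Big\{\chi_1^{\frac{p+1}{p}},\ \chi_2^{\frac{p+1}{p-1}},\ \min\big\{\chi_3^{\frac{3(p+1)}{p}},\chi_3^4\big\}\Big\}\le\omega D .
\]
The iteration does not stop, so $\chi_i>\epsilon_i$ for some $i$, and the left side exceeds $1/E$.
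\end{proof}

We can now state and prove the main theorem. The bound \eqref{original} is that of \cite[Theorem 4.1]{zhu2020}.

\begin{theorem}\label{thm:main}
Let $\epsilon_1,\epsilon_2,\epsilon_3>0$. AHOM stops, and returns a point $x_\epsilon$ with $\chi_{f,i}(x_\epsilon)\le\epsilon_i$ for $i=1,2,3$, in an iteration whose index $N$ satisfies
\begin{equation}\label{sharp}
N\le a\left(\omega E\,(f(x_0)-f^*)+\log_\zeta\frac{\kappa_{\max}}{\kappa_0}\right)+\log_{\gamma_2}\frac{\sigma_{\max}}{\sigma_0}.
\end{equation}
In particular, the total number of iterations needed to produce $x_\epsilon$ is at most
\begin{equation}\label{original}
\left\lceil a\left(2\omega E\,(f(x_0)-f^*)+\log_\zeta\frac{\kappa_{\max}}{\kappa_0}\right)+\log_{\gamma_2}\frac{\sigma_{\max}}{\sigma_0}\right\rceil .
\end{equation}
\end{theorem}

\begin{proof}
Evaluate the right side of \eqref{sharp} at the current state:
\[
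V_k=a\,\omega E\,(f(x_k)-f^*)+a\log_\zeta\frac{\kappa_{\max}}{\kappa_k}+\log_{\gamma_2}\frac{\sigma_{\max}}{\sigma_k}.
\]
By Lemma~\ref{lem:cap}, $V_k\ge0$. Suppose that iteration $k$ does not stop. By \eqref{mono}, the first two terms do not increase, and the third increases by at most $\log_{\gamma_2}(1/\gamma_1)=a-1$.

If $s_k$ is rejected, the third term falls by at least $1$. If the third-order step is rejected, the second term falls by $a$. If nothing is rejected, the first term falls by more than $a$, by Lemma~\ref{lem:dec}. In every case
\[
V_{k+1}\le V_k-1 .
\]
So the algorithm stops at an index $N\le V_0$, which is \eqref{sharp}.

If $f(x_0)>f^*$, the number inside the ceiling in \eqref{original} is strictly greater than $V_0\ge N$. Then \eqref{original} is at least $N+1$ and covers the stopping iteration as well. If $f(x_0)=f^*$, no nonzero step can be accepted, so $x_\epsilon=x_0$ and no iteration is needed to produce it.
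\end{proof}

\section{An Example on the Constant $\omega$}\label{Sec:ex}
This section shows that the last entry of $\omega$ cannot be replaced by the printed value $\beta\kappa_{\max}^3/\xi_1$. In the example, the Hessian vanishes along a gently sloping line segment. Each third-order step leaves the segment, and the next inexact SARp step returns to it.

Take $n=2$, $p=3$, $\theta=2$, $\sigma_0=\sigma_{\min}=1$, $\epsilon_1=\epsilon_2=\epsilon_3=\frac12$ and $x_0=0$. Fix $\beta\ge1$, a number $\mu\in[1/\beta,1]$, and all other constants except $\kappa_0$. Fix also smooth, compactly supported functions $\varphi,\psi:\mR\to[-2,2]$ with $\varphi(v)=v^3/6$ and $\psi(v)=-v$ for $|v|\le1$. Put
\[
t=\frac1{\beta\kappa_0},\qquad h=(\mu t^3)^{1/4},\qquad f(v,w)=\varphi(v)+\psi(h^3w).
\]
The function $f$ attains its minimum, and $f(x_0)-f^*\le4$. For $h\le1$, its first three derivatives have Lipschitz constants $L_1,L_2,L_3$ that depend only on $\varphi$ and $\psi$. Since $h$ is of order $t^{3/4}$, every sufficiently large $\kappa_0$ satisfies
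\begin{equation}\label{large}
2t\le h\le1,\qquad h^3\le\frac{t^2}{24\beta}=\frac1{24\beta^3\kappa_0^2},\qquad \kappa_0\ge\zeta L_3 .
\end{equation}

\begin{prop}\label{prop:ex}
Assume \eqref{large}, and suppose that the vectors found in Step 4 of AHOM satisfy $\nabla^3f(z_k)(u)^3\le\mu$. Then there are admissible steps $s_k$, with strict inequality in \eqref{model-dec}, such that $\chi_{f,3}(x_k)=\chi_{f,3}(z_k)=1>\epsilon_3$ for all $k<\lfloor\beta^3\kappa_0^3/(2\mu)\rfloor$.
\end{prop}

\begin{proof}
On the box $Q=\{|v|\le1,\ |w|\le h^{-3}\}$ we have $f=v^3/6-h^3w$, so cubic Taylor polynomials are exact there. At a point of $Q$ with $v\le0$, the Hessian is $\mathrm{diag}(v,0)$. The competitive subspace is then $\mR^2$, and $\chi_{f,3}=1$.

We show by induction that $\sigma_k=1$, $\kappa_k=\kappa_0$ and $x_k=(-b,w)$ with $0\le b\le\mu^{1/3}t$ and $|w|\le2hk$. This is true for $k=0$. In the stated range $k+1\le1/(2h^4)$, so all the points below lie in $Q$.

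Take $s_k=(b,h)$. Since $b^3\le h^4$ and $b\le h/2$,
\[
f(x_k)-T_3(x_k,s_k)=h^4-\frac{b^3}6\ge\frac56h^4>\frac{25}{64}h^4\ge\frac14\|s_k\|^4 .
\]
Moreover, $\nabla m_k(s_k)=(0,-h^3)+\|s_k\|^2s_k$ has norm at most $2\|s_k\|^3$, and $\nabla^2m_k(s_k)=\|s_k\|^2I+2s_ks_k^\top\succeq0$. So $s_k$ is admissible. As $\rho_k=1$, we get $z_k=(0,w+h)$ and $\sigma_{k+1}=1$.

At $z_k$ we have $\chi_{f,3}=1$ and $\chi_{f,1}=h^3$. Thus $t_k=t$, and \eqref{gate} holds by \eqref{large}. The vector $u=(u_1,u_2)$ satisfies $1/\beta\le u_1^3\le\mu$, and the step is accepted because $\Phi_k\ge1$ by \eqref{Phi}. Hence $\kappa_{k+1}=\kappa_0$, and $x_{k+1}=(-tu_1,\,w+h-tu_2)$ has the required form.
\end{proof}

Let $\kappa_0\to\infty$. Then $E=16$, $\kappa_{\max}=\kappa_0$, and the first three entries of $\omega$ are $O(\kappa_0^{8/3})$. With the printed last entry, \eqref{original} would be at most $128a\beta\kappa_0^3/\xi_1+O(1)$. The choice $\mu=1$ places no restriction on $u$ and gives at least $\lfloor\beta^3\kappa_0^3/2\rfloor$ iterations. The printed bound therefore fails for large $\kappa_0$ whenever $\beta^2>256a/\xi_1$.

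The choice $\mu=1/\beta$, realized by the admissible vectors with $u_1=\beta^{-1/3}$, gives at least $\lfloor\beta^4\kappa_0^3/2\rfloor$ iterations. So the powers of $\beta$ and $\kappa_{\max}$ in the corrected entry cannot be lowered in Theorem~\ref{thm:main}.

\end{document}
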